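# WORST-CASE COUPLING TIMES FOR FLOWS OF FUNNELWEB TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Funnelweb Coupler of Breyer and Roberts builds a flow backwards, so that each map has the correct law given the later maps. We ask how fast flows with this property can couple a chain with countable state space and finite mixing time $\tau$. One such flow merges any two given paths with probability at least $3/4$ in $O(\tau^2)$ steps. Another merges all paths in $O(\tau!/(\log 4)^\tau)$ expected steps. Neither bound depends on the number of states. Both orders are attained by finite chains, and the exponent 2 cannot be lowered for lazy reversible chains.

*Key words and phrases.* Markov chains, non-Markovian couplings, coupling from the past, mixing times.

## 1. Introduction

Couplings are usually built forwards in time, each chain taking a correctly distributed step given the joint past. Such couplings prove that chains mix quickly, but a chain may mix quickly without admitting a fast one (Kumar and Ramesh, 2001; see also Bou-Rabee, Cox and Schieven, 2026). The maximal couplings of Griffeath (1975) have no such defect, but they are assembled from the laws of whole paths rather than from one-step maps.

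Breyer and Roberts (2000) end their report with a construction of a third kind. Their Funnelweb Coupler grows a tree of proposals backwards from the final time, and uses each generation to modify one map of a flow. Its correctness rests on a single property: *each map has the right transition probabilities given all the later maps.* We call any flow with this property a *funnel*. Our question is whether fast mixing guarantees a fast funnel.

Let $P$ be a transition matrix on a finite or countable set $E$, with stationary distribution $\pi$. Put
$$d(t)=\sup_x\|P^t(x,\cdot)-\pi\|_{TV},\qquad \tau=\min\{t\ge1: d(t)\le 1/4\},$$
and assume $\tau<\infty$. We prove the following, with absolute constants.

* Some funnel merges any two given paths with probability at least $3/4$ in $O(\tau^2)$ steps (Theorem 9).
* There are finite chains for which order $\tau^2$ is necessary. For every $\epsilon>0$, there are lazy reversible chains on finite trees for which $\tau^{2-\epsilon}$ steps are necessary (Theorem 10).
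* Some funnel merges all paths in $O(\tau!/(\log4)^\tau)$ expected steps, and there are finite chains for which this order is necessary (Theorem 11).

These statements concern the best funnel for a given chain, not the particular branching proposals of Breyer and Roberts. They count steps of the chain rather than computation. The constructions use all of $P$ and $\pi$, and the constants are large.

The closest earlier results concern coupling from the past with independent maps (Propp and Wilson, 1996; Grimmett and Holmes, 2019). Without monotonicity, the general bound of Propp and Wilson (1998) is $O(|E|\tau)$. Foss and Tweedie (1998) obtain coalescence for every uniformly ergodic chain by passing to maps which represent a power of $P$. Our maps represent $P$ itself. Couplings which consult future randomness have been designed for particular chains by Hayes and Vigoda (2003), Burton and Kovchegov (2006) and Smith (2011). We borrow two tools: the exponential race, whose entropy was studied by Li and El Gamal (2018), and the evolving sets of Diaconis and Fill (1990) and Morris and Peres (2005).

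Section 2 defines funnels. Sections 3 and 4 describe two couplers, which Section 5 combines into the quadratic bound. Section 6 treats reversible chains, and Section 7 the coalescence of all paths.

## 2. Funnels

Logarithms are natural unless a base is shown. We use the standard facts that $d$ is nonincreasing and $d(k\tau)\le2^{-k}$.

We number maps backwards, so that $F_k$ carries time $-k$ to time $-k+1$. A *funnel* is a finite or infinite sequence of random maps $F_k:E\to E$, adapted to a filtration $(\mathcal F_k)$, such that
$$\mathbb P\big(F_{k+1}(x)=y\mid\mathcal F_k\big)=P(x,y).\tag{1}$$
Its flow is $\varphi_n=F_1\circ\cdots\circ F_n$. For the Funnelweb Coupler, $\mathcal F_k$ records the first $k$ generations and the maps they modify. Condition (1) is then the identity used to prove Lemma 6 of Breyer and Roberts (2000).

Although the maps are dependent, each individual path is a true copy of the chain.

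**Lemma 1.** *Fix $n$ and $x$, and set $X_0=x$, $X_t=F_{n-t+1}(X_{t-1})$. For $t\le n$, the path $(X_0,\dots,X_t)$ is a Markov chain with matrix $P$, independent of $\mathcal F_{n-t}$.*

*Proof.* The indicator of a path $(x_0,\dots,x_t)$ is $\prod_{s\le t}1\{F_{n-s+1}(x_{s-1})=x_s\}$. Conditioning successively on $\mathcal F_{n-1},\dots,\mathcal F_{n-t}$ turns it into $\prod_{s\le t}P(x_{s-1},x_s)$. □

Let $\tau_{\rm fun}$ be the least $n\ge1$ for which some funnel satisfies
$$\sup_{x,x'}\mathbb P\big(\varphi_n(x)\ne\varphi_n(x')\big)\le1/4.$$
Lemma 1 and the coupling inequality give $\tau\le\tau_{\rm fun}$. We also write $T=\inf\{n:\varphi_n\text{ is constant}\}$. If $T<\infty$ almost surely, then $\varphi_n=\varphi_T$ for all $n\ge T$, so the value of $\varphi_T$ is an exact sample from $\pi$.

A funnel can be continued, from a fixed time or a stopping time, by any funnel chosen in the light of what has been built. The simplest continuation uses *free maps*, whose values $F(x)\sim P(x,\cdot)$ are independent of each other and of everything built so far. Under free maps, two particles move independently until they meet.

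A *colouring* is a function $g$ from $E$ to a countable set. It is *finite* if it uses finitely many colours. Write
$$p_g(c)=\pi\{g=c\},\qquad \mu_{g,x}(c)=P(x,\{g=c\}),\qquad g_k=g\circ\varphi_k .$$
We call $p_g(c)$ the *mass* of the colour $c$. By (1) and stationarity, $p_{g_k}(c)$ is a martingale.

**Example: Lines in a finite plane.** Let $q\ge5$ be prime. On $\mathbb F_q^2$, move from $(a,b)$ to $(u,b+au)$ with $u$ uniform. The uniform distribution is stationary. Two steps lead to $(v,b+(a+v)u)$ with $u,v$ independent and uniform, so $d(2)\le1/q$ and $\tau\le2$.

Distinct states have at most one common successor. Hence any coupling which is correct given the joint past meets within $n$ steps with probability at most $n/q$. This covers independent maps and the Catalytic Couplers of Breyer and Roberts. For those constructions, no bound in terms of $\tau$ alone is possible.

## 3. Coupling by Racing

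When we choose $F_{k+1}$, we already know the final destination of every state at time $-k$. Two particles therefore need not be sent to the same state. It suffices to send them to states with the same destination, which we regard as their colour.

**Race Coupler:** Produces one map which favours agreement of colours.

**Requires:** A finite colouring $g$.

**Returns:** A map $F$, and hence a new colouring $g\circ F$.

**Method:** Give each colour an independent exponential variable $\xi_c$ of mean one. For each $x$, let $w(x)$ be the colour minimizing $\xi_c/\mu_{g,x}(c)$. Draw $F(x)$ from $P(x,\cdot)$ conditioned on $\{g=w(x)\}$.

Let $H$ denote Shannon entropy and $I$ mutual information, and put
$$H(g)=H(p_g),\qquad h(g)=\sum_x\pi(x)H(\mu_{g,x}).$$
Inequality (3) below is a variant of the strong functional representation lemma of Li and El Gamal (2018). Their bound has an additive error, and we need one which remains useful when $h(g)$ is small.

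**Lemma 2.** *The Race Coupler gives $F(x)\sim P(x,\cdot)$. For $a\ge0$ and $0\le\theta\le1/2$,*
$$\mathbb P\big(w(x)=c,\ \xi_c\le a\big)\ge\tfrac12\min\{\mu_{g,x}(c),a\},\tag{2}$$
$$\mathbb E H(g\circ F)\le H(g)-\theta h(g)+2\theta^2.\tag{3}$$

*Proof.* The winner $w(x)$ has law $\mu_{g,x}$, which proves the first claim. The winning time $Z_x=\min_c\xi_c/\mu_{g,x}(c)$ is exponential of mean one and independent of $w(x)$. With $\mu=\mu_{g,x}(c)>0$, the left side of (2) is therefore $\mu(1-e^{-a/\mu})$, and (2) follows.

Take an independent $X\sim\pi$ and set $W=w(X)$. Then $W$ has law $p_g$, and its law given $\xi$ is $p_{g\circ F}$. Thus $H(g)-\mathbb EH(g\circ F)=I(W;\xi)$.

We use the variational inequality $D(Q\|Q')\ge\int f\,dQ-\log\int e^f dQ'$. Take for $Q$ the law of $(W,\xi)$, for $Q'$ the product of its marginals, and $f(c,\xi)=-\theta\log\xi_c$. Since $\xi_W=\mu_{g,X}(W)Z_X$, we get
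$$I(W;\xi)\ge\theta\big(h(g)+\gamma\big)-\log\Gamma(1-\theta),$$
where $\gamma$ is Euler's constant. Finally, $\log\Gamma(1-\theta)-\gamma\theta=\sum_{k\ge2}\zeta(k)\theta^k/k\le2\theta^2$. □

The gain $h(g)$ may vanish at a particular step. The next lemma bounds its sum over many steps.

**Lemma 3.** *For any funnel, any finite colouring $g$ and any $b\ge1$,*
$$\sum_{k=0}^{b-1}\mathbb E\,h(g_k)\ge H\big(g(X_b)\mid X_0\big),$$
*where $(X_t)$ is a stationary chain.*

*Proof.* Realize $(X_t)$ as in Lemma 1, with $n=b$ and an independent start $X_0\sim\pi$. Put $W=g(X_b)$. For $k<b$, let $Y=X_{b-k-1}$. Then $W=g_{k+1}(Y)$, and $(X_0,Y)$ is independent of $\mathcal F_{k+1}$. Hence
$$\begin{aligned}
H(W\mid X_0,\mathcal F_k)-H(W\mid X_0,\mathcal F_{k+1})
&\le I(Y,W;\mathcal F_{k+1}\mid X_0,\mathcal F_k)\\
&=I(W;\mathcal F_{k+1}\mid X_0,Y,\mathcal F_k)\\
&\le H(W\mid Y,\mathcal F_k)=\mathbb E\,h(g_k).
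\end{aligned}$$
Sum over $k$, noting that $H(W\mid X_0,\mathcal F_0)=H(W\mid X_0)$ and $H(W\mid X_0,\mathcal F_b)=0$. □

Say that a funnel of deterministic length $n$ has *width $K$ and leak $\epsilon$* if there is an $\mathcal F_n$-measurable set $B\subset E$ with
$$|B|\le K,\qquad \mathbb E\,\pi\{\varphi_n\notin B\}\le\epsilon .$$
The *associated colouring* gives $x$ the colour $\varphi_n(x)$ if this lies in $B$, and a common blank colour otherwise. Continuing the funnel does not change the expected mass of the blank.

**Lemma 4.** *Let $4\le\lambda\le\Lambda\le L$. A funnel of width $e^L$ and leak $\epsilon$ can be continued to one of width $e^\Lambda$ and leak $\epsilon+\lambda/\Lambda$, using*
$$O\big((\tau+\tau^2/\lambda)\log^2(8L/\lambda)\big)$$
*further steps.*

*Proof.* Start from the associated colouring, and apply the Race Coupler to the current colouring at every step. There are at most $e^{2L}$ colours. Put $b=\tau\lceil\log_2(8L/\lambda)\rceil$, so that $d(b)\le\lambda/(8L)$. For any colouring $g$ which arises, Fano's inequality applied to a maximal coupling of $P^b(x,\cdot)$ and $\pi$ gives
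$$H\big(g(X_b)\mid X_0\big)\ge H(g)-\log2-2L\,d(b)\ge H(g)-\lambda/2 .$$

Let $e_i$ be the expected entropy after $ib$ races. This sequence is nonincreasing, and $e_0\le2L$. Lemmas 2 and 3, applied conditionally at the start of each block, give
$$e_i-e_{i+1}\ge\theta(e_i-\lambda/2)-2b\theta^2,\qquad 0\le\theta\le1/2.$$
While $e_i>\lambda$, the choice $\theta=\min\{1/2,e_i/(8b)\}$ yields
$$e_i-e_{i+1}\ge\min\{e_i/8,\ e_i^2/(32b)\}.$$
So each such block either multiplies $e_i$ by at most $7/8$, or increases $1/e_i$ by at least $1/(32b)$. After at most $2+8\log(2L/\lambda)+32b/\lambda$ blocks, we have $e_i\le\lambda$.

Now retain the non-blank colours of mass at least $e^{-\Lambda}$. There are at most $e^\Lambda$ of them. The lighter colours have total mass at most the entropy divided by $\Lambda$, and this has mean at most $\lambda/\Lambda$. □

## 4. Coupling by Scattering

The cost in Lemma 4 depends on the initial width. In this section we remove that dependence. If the chain often visits a small set, every funnel is already narrow. If it does not, free maps can scatter the colours so finely that many states see the same colours among their successors.

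Fix $\delta=1/100$ and $m=C_0\tau$. The absolute integer $C_0$ is chosen so large that $d(m)\le\delta/2$ and that the numerical inequalities below, each true for large $m$, all hold.

List the states of positive mass in nonincreasing order of $\pi$. Let $A_i$ consist of the first $i$, with $A_0=\emptyset$. Let $J$ be the least $i$ such that a stationary path $X_0,\dots,X_m$ visits $A_i$ with probability greater than $\delta$. Every state outside $A_{J-1}$ has mass at most $1/J$.

**Lemma 5.** *Every funnel of length $n_0=2m\lceil(2/\delta)\log(1/\delta)\rceil$ has width $(n_0+1)J$ and leak $\delta$.*

*Proof.* From any state, the chain visits $A_J$ within $2m$ steps with probability at least $\delta-d(m)\ge\delta/2$. It therefore does so within $n_0$ steps with probability at least $1-\delta$. A path of the funnel which visits $A_J$ ends in $B=\bigcup_{k=0}^{n_0}\varphi_k(A_J)$. □

Put $\eta=J^{-1/(2m)}$. Call a path $(x_0,\dots,x_\ell)$ *diffuse* if $P^t(x_0,x_t)\le\eta$ for all $1\le t\le\ell$.

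**Lemma 6.** *Suppose $\log J>m^4$. With probability at least $1-2\delta$, a stationary path has a time $0\le s<m$ such that $(X_s,\dots,X_{2m})$ is diffuse.*

*Proof.* Suppose there is no such time. Then each $s<m$ has a successor $s'\in(s,2m]$ with $P^{s'-s}(X_s,X_{s'})>\eta$. Following successors from $0$, we reach some $t\in[m,2m]$ in at most $m$ moves. By the Chapman–Kolmogorov equation, $X_t$ belongs to
$$Q_t=\{y:P^t(X_0,y)>J^{-1/2}\}.$$
This set has at most $J^{1/2}$ points, so $\pi(Q_t\setminus A_{J-1})\le J^{-1/2}$.

Given $X_0$, the law of $(X_m,\dots,X_{2m})$ is within $d(m)$ of that of a stationary path. The probability that $X_t\in Q_t$ for some $t\in[m,2m]$ is thus at most
$$d(m)+\delta+(m+1)J^{-1/2}\le2\delta.\qquad\square$$

**Scattering Coupler:** Gathers mass from many colours into a few.

**Requires:** A finite colouring $g$ and a set $D$ of its colours.

**Parameter:** An integer $\ell$ with $m<\ell\le2m$.

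**Returns:** A funnel of length $\ell$ and a set $S\subset D$ of selected colours.

**Method:** Let $F_1,\dots,F_{\ell-1}$ be free maps. Obtain $F_\ell$ from the Race Coupler for $g_{\ell-1}$, with a variable $\xi_c$ for every colour of $g$. With $M=m/\delta$, put
$$S=\{c\in D:\xi_c\le Mp_g(c)\}.$$

**Lemma 7.** *Suppose $\log J>m^4$ and $|D|\le J^{1/(4m)}$. Then $\mathbb E|S|\le M$, and for some choice of $\ell$,*
$$\mathbb E\,p_{g_\ell}(S)\ge\frac{p_g(D)-5\delta}{2m}.$$

*Proof.* Write $p=p_g$. The first claim follows from $\mathbb P(\xi_c\le Mp(c))\le Mp(c)$. For the second, define
$$\nu^\ell_x(c)=\mathbb P_x\big((X_0,\dots,X_\ell)\text{ is diffuse},\ g(X_\ell)=c\big).$$
Call $c$ *heavy for $(x,\ell)$* if $\nu_x^\ell(c)>Mp(c)$. For each $(x,\ell)$, the heavy colours have $p$-mass at most $1/M$.

Take a stationary path and condition on $X_0,\dots,X_m$. The colours which are heavy for some $(X_s,2m-s)$ with $s<m$ have mass at most $m/M=\delta$. So $g(X_{2m})$ is one of them with probability at most $\delta+d(m)\le2\delta$.

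By Lemma 6, the following therefore holds with probability at least $p(D)-4\delta$. For some $s<m$, the path from time $s$ is diffuse and ends in a colour of $D$ which is not heavy for $(X_s,2m-s)$. A union bound over $s$ provides an $\ell\in(m,2m]$ with
$$\sum_x\pi(x)\sum_{c\in D}\min\{\nu_x^\ell(c),Mp(c)\}\ge\frac{p(D)-4\delta}{m}.\tag{4}$$

Fix this $\ell$. Let a particle take one independent step from $x$ and then follow $F_{\ell-1},\dots,F_1$. Let $\hat\nu_x(c)$ be the probability, given these maps, that its path is diffuse and ends in colour $c$. Then
$$\hat\nu_x(c)\le\mu_{g_{\ell-1},x}(c),\qquad \mathbb E\hat\nu_x(c)=\nu_x^\ell(c).$$

The second moment of $\hat\nu_x(c)$ is the probability that two such particles both succeed, using independent first steps and the same maps. Until they meet at a positive time, they can be identified with independent chains $Y,Y'$ started at $x$. Given a diffuse path $Y$, the probability of a meeting is at most $\sum_{t=1}^\ell P^t(x,Y_t)\le\ell\eta$. Consequently
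$$\mathbb E\hat\nu_x(c)^2\le\nu_x^\ell(c)^2+\ell\eta\,\nu_x^\ell(c).$$
The Cauchy–Schwarz inequality now gives
$$\sum_{c\in D}\mathbb E|\hat\nu_x(c)-\nu_x^\ell(c)|\le\sqrt{2m\eta|D|}\le\sqrt{2m}\,e^{-m^3/8}\le\delta/m.\tag{5}$$
By (2),
$$\mathbb E\,p_{g_\ell}(S)\ge\frac12\sum_x\pi(x)\sum_{c\in D}\mathbb E\min\{\hat\nu_x(c),Mp(c)\},$$
and (4) and (5) finish the proof. □

**Proposition 8.** *There is a funnel of length $O(\tau^2)$ with width $\exp(2m^4)$ and leak $9\delta$.*

*Proof.* Begin with Lemma 5, noting that $\log(n_0+1)\le m^4$. If $\log J\le m^4$, we are done. Otherwise apply Lemma 4 with
$$L=2\log J,\qquad\Lambda=\frac{\log J}{4m},\qquad\lambda=\delta\Lambda\ge\delta m^3/4 .$$
Since $L/\lambda=8m/\delta$, this takes $O(\tau\log^2m)=O(\tau^2)$ steps. It leaves a set $D_0$ of at most $J^{1/(4m)}$ non-blank colours, with expected mass at least $1-2\delta$.

Now apply the Scattering Coupler $k_0=\lceil2m\log(1/\delta)\rceil$ times. Round $i$ uses the current colouring, the set $D_i$, and the value of $\ell$ from Lemma 7. It selects a set $S_i$, and we put $D_{i+1}=D_i\setminus S_i$. Pad each round to length $2m$ by adding free maps after its race. This changes no expected mass, and the rounds take $O(m^2)$ steps in all.

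Let $a_i$ be the expected mass of $D_i$ after $i$ rounds. Lemma 7 and the martingale property give
$$a_{i+1}-5\delta\le\Big(1-\frac1{2m}\Big)(a_i-5\delta),$$
so $a_{k_0}\le6\delta$. Thus $B=D_0\setminus D_{k_0}$ has expected mass at least $1-8\delta$, and $\mathbb E|B|\le k_0M$.

Replace $B$ by the empty set whenever $|B|>k_0M/\delta$. By Markov's inequality this adds at most $\delta$ to the leak. The resulting width is $k_0M/\delta\le\exp(2m^4)$. □

## 5. Coupling Two Paths

**Theorem 9.** *There is an absolute constant $C$ such that every chain on a finite or countable state space with $\tau<\infty$ satisfies*
$$\tau\le\tau_{\rm fun}\le C\tau^2 .$$

*Proof.* Put $L_i=\delta^{-2^{i+1}}$, and let $i_0$ be the least index with $L_{i_0}\ge2m^4$. Continue the funnel of Proposition 8 by applying Lemma 4 with
$$(L,\Lambda,\lambda)=(L_{i+1},L_i,L_i^{1/2}),\qquad i=i_0-1,\dots,0.$$
The leak grows by at most $\sum_i\delta^{2^i}\le2\delta$. Since $4^{i_0}=O(\log^2m)$, the number of further steps is
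$$O\Big(\sum_{i<i_0}\big(\tau+\tau^2\delta^{2^i}\big)4^i\Big)=O(\tau\log^2m+\tau^2)=O(\tau^2).$$
We now have leak $11\delta$ and width $K=e^{L_0}$, an absolute constant. Let $B$ be the retained set and $g$ the associated colouring.

Add $m$ free maps. Given $g$, let $\mu$ and $\mu'$ be the images of $P^m(x,\cdot)$ and $P^m(x',\cdot)$ under $g$. Both are within $\delta/2$ of $p_g$. Particles from $x$ and $x'$ move independently under the free maps unless they meet. So their conditional probability of sharing a final destination is at least
$$\sum_{c\in B}\mu(c)\mu'(c)\ge\frac1K\Big(\sum_{c\in B}\min\{\mu(c),\mu'(c)\}\Big)^2\ge\frac{(p_g(B)-\delta)_+^2}{K}.$$
By Jensen's inequality, every pair merges with probability at least $(1-12\delta)^2/K$. Composing a bounded number of independent copies of this funnel raises the probability to $3/4$. □

Composing independent copies of an optimal funnel indefinitely gives
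$$\sup_{x,x'}\mathbb P\big(\varphi_n(x)\ne\varphi_n(x')\big)\le4^{-\lfloor n/\tau_{\rm fun}\rfloor}.\tag{6}$$
For finite $E$, a union bound then shows that $\mathbb ET=O(\tau^2\log|E|)$.

For lower bounds, fix a colouring $g$ and put $q_k=\mathbb E\sum_cp_{g_k}(c)^2$. This is the probability that $g_k$ agrees at two independent $\pi$-distributed points. A funnel attaining $n=\tau_{\rm fun}$ must have $q_n\ge3/4$. Since masses are martingales,
$$q_{k+1}-q_k=\mathbb E\sum_c\big(p_{g_{k+1}}(c)-p_{g_k}(c)\big)^2.\tag{7}$$

**Example: A renewal chain.** On $\{0,\dots,N-1\}$ with $N\ge8$, move from $x>0$ to $x-1$, and from $0$ to a uniform state.

We have $P^t(0,0)\ge1/N$ for $t\le N$. Each later value is the average of the preceding $N$, so the bound holds for all $t$. Decomposing at the last jump from $0$ gives $P^{2N}(x,y)\ge(N-y)/N^2$. These lower bounds sum to at least $1/2$, so $\tau\le4N$.

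The largest stationary mass is $\pi(0)=2/(N+1)$, so the identity colouring has $q_0\le1/4$. In any funnel, only the value $F_{k+1}(0)$ is random. Hence (7), a sum of conditional variances, is at most $\pi(0)^2\le4/N^2$. Therefore
$$\tau_{\rm fun}\ge N^2/8\ge\tau^2/128,$$
and the order in Theorem 9 is attained.

## 6. Reversible Chains

The renewal chain is nearly deterministic, so one might expect laziness and reversibility to remove the square. They do not lower the exponent. The chain below has many traps, whose exits follow different sequences of speeds. No funnel can make many of these traps change colour together.

**Theorem 10.** *For every $\epsilon>0$, there are reversible nearest-neighbour chains on finite trees, with $P(x,x)\ge1/2$ and $\tau$ arbitrarily large, for which $\tau_{\rm fun}\ge\tau^{2-\epsilon}$.*

*Proof.* Fix an integer $R\ge1000$ and let $N=R^\ell$. We will let $\ell\to\infty$.

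*The chain.* The tree has a root $o$ and one leg $(w,0),\dots,(w,\ell)$ for each word $w\in\{1,\dots,R\}^\ell$. Edge $i$ of this leg joins $(w,i-1)$ to $(w,i)$, where $(w,-1)=o$. The edges have speeds
$$s_0=R^{-R},\qquad s_i=R^{-w_i}\quad(1\le i\le\ell).$$
The chain crosses edge $i$ towards the root with probability $s_i/R$. It crosses away from the root with probability $s_i$ if $i\ge1$, and $s_0/N$ if $i=0$. Otherwise it stays put. It is lazy and reversible, with
$$\pi(o)=\frac1{RZ},\qquad\pi(w,i)=\frac{R^i}{NZ},\qquad Z=\sum_{i=-1}^\ell R^i\in[N,2N].$$

Each leg has mass at most $1/N$. Hence, for any function $f$,
$$\operatorname{Var}_\pi f\le\sum_x\pi(x)\big(f(x)-f(o)\big)^2\le\frac{\ell+1}N\sum_{\text{edges }xy}\big(f(x)-f(y)\big)^2.$$
Every edge has $\pi(x)P(x,y)\ge R^{-R-1}/(2N^2)$, so the relaxation time satisfies $t_{\rm rel}\le2(\ell+1)R^{R+1}N$. Finite lazy irreducible reversible chains obey $\tau\le\lceil t_{\rm rel}\log(4/\min\pi)\rceil$ (Levin and Peres, 2017, Chapter 12). Since $\min\pi\ge1/(2N^2)$,
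$$\tau\le N^{1+o(1)}.\tag{8}$$

*Colour boundaries.* Give the root and each leg its own colour, and run any funnel. On a given leg, let $\Delta_i^k$, for $i\ge1$, indicate that $g_k$ differs at the two ends of edge $i$. Set $\Delta_0^k=1$.

For $i\ge1$, the event $\Delta_i^{k+1}=1$ requires an edge $i'$ with $\Delta_{i'}^k=1$ which separates the images under $F_{k+1}$ of the two ends of edge $i$. Given $\mathcal F_k$, edge $i'$ separates these images with probability at most $t(i,i')$, where
$$t(i,i-1)=s_{i-1}/R,\qquad t(i,i)=1-s_i/2,\qquad t(i,i+1)=s_{i+1}.$$
For the middle value, note that edge $i$ fails to separate them when its inner end crosses it and its outer end does not. This has probability at least $s_i-s_i/R$. Put $t(0,0)=1$. All other entries, including those indexed outside $0,\dots,\ell$, are zero.

Take two legs $w,w'$, possibly equal, and mark the second with primes. Let $b_k(i,j)=\mathbb E\Delta_i^k\Delta_j'^k$. However the moves are coupled,
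$$b_{k+1}(i,j)\le\sum_{i',j'}\min\{t(i,i'),t'(j,j')\}\,b_k(i',j').\tag{9}$$
Put $\sigma(i,j)=\max\{s_i,s_j'\}$. Let $\kappa(i,j)$ be the length of a longest common subsequence of $(s_0,\dots,s_{i-1})$ and $(s'_0,\dots,s'_{j-1})$. We claim that
$$\sigma(i,j)\,b_k(i,j)\le u(i,j):=\Big(\frac{100}R\Big)^{i+j}\Big(\frac R{1000}\Big)^{\kappa(i,j)}.\tag{10}$$

This is clear at $(0,0)$, and for $k=0$. Assume it for $k$ and let $(i,j)\ne(0,0)$. Since $s_0$ is the smallest possible speed, the diagonal coefficient in (9) is $1-\sigma(i,j)/2$. Each other term, divided by $u(i,j)$, is at most
$$\frac{\min\{t(i,i'),t'(j,j')\}}{\sigma(i',j')}\cdot\frac{u(i',j')}{u(i,j)}.$$
Raising one coordinate multiplies $u$ by a factor in $[100/R,\,1/10]$. This gives three cases.

* If no coordinate is lowered, the first factor is at most $1$ and the second at most $1/10$. There are at most three such terms.
* If exactly one is lowered, the factors are at most $1/R$ and $R/100$. There are at most four such terms.
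* Suppose both are lowered. If $s_{i-1}\ne s'_{j-1}$, the factors are at most $R^{-2}$ and $(R/100)^2$. If $s_{i-1}=s'_{j-1}$, then $\kappa$ drops by one, and the factors are $1/R$ and $R/10$.

The total is at most $0.3+0.04+0.1<1/2$. Writing $\sigma$ and $u$ for their values at $(i,j)$, we obtain $\sigma b_{k+1}(i,j)\le(1-\sigma/2)u+\sigma u/2=u$. This proves (10).

*Conclusion.* Only the ends of edges with $\Delta^k=1$ can change colour at the next step. Their total mass is at most
$$\alpha_k=2N^{-2}\sum_w\sum_iR^i\Delta^k_i(w),$$
where the mass of the root is shared among the $N$ edges numbered $0$. So (7) is at most $4\mathbb E\alpha_k^2$.

Let ${\rm lcs}(w,w')$ be the length of a longest common subsequence of the two words. Then $\kappa(i,j)\le1+{\rm lcs}(w,w')$. A union bound over the positions of a common subsequence gives
$$N^{-2}\sum_{w,w'}R^{{\rm lcs}(w,w')}\le\sum_{j=0}^\ell R^j\binom\ell j^2R^{-j}\le4^\ell .$$
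Using (10) and $\sigma\ge R^{-R}$, we find
$$q_{k+1}-q_k\le16(\ell+1)^2R^{R+1}\,40000^\ell\,N^{-2}.$$
Since $q_0\le1/N$, it follows that
$$\tau_{\rm fun}\ge N^{2-\log40000/\log R-o(1)}.$$
Take $R$ large and compare with (8). Theorem 9 shows that $\tau\to\infty$ with $\ell$. □

## 7. Coupling All Paths

The bound on $\mathbb ET$ obtained from (6) involves $|E|$. We now find the best bound which does not. Write
$$\Psi(r)=\frac{r!}{(\log4)^r}.$$
The number $4$ comes from the threshold in the definition of $\tau$. The following coupler realizes the evolving set process as a funnel.

**Threshold Coupler:** Updates a colouring with two colours.

**Requires:** A set $S_k\subset E$.

**Returns:** A map $F$ and the set $S_{k+1}=F^{-1}(S_k)$.

**Method:** Draw an independent uniform $U_{k+1}$ on $(0,1)$, and put $S_{k+1}=\{x:P(x,S_k)\ge U_{k+1}\}$. Draw $F(x)$ from $P(x,\cdot)$, conditioned on $S_k$ if $x\in S_{k+1}$, and on its complement otherwise.

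This satisfies (1), because $x\in S_{k+1}$ with probability $P(x,S_k)$.

**Theorem 11.** *There are absolute constants $c_0,C>0$ with the following properties.*

(a) *Every chain on a finite or countable state space with $\tau<\infty$ has a funnel with $\mathbb ET\le C\Psi(\tau)$.*

(b) *For every large $r$, there is a finite irreducible aperiodic chain with $\tau\le r$ for which every funnel has $\mathbb P(T>c_0\Psi(r))\ge1/2$.*

*Proof.* Let $\beta_j(a)=\mathbb P(U_1\cdots U_j>a)$. This is the probability that a Poisson variable of mean $\log(1/a)$ is at least $j$. Hence
$$\sum_{j\ge0}\beta_j(a)=1+\log(1/a),\qquad a\,\frac{\log^r(1/a)}{r!}\le\beta_r(a)\le\frac{\log^r(1/a)}{r!}.$$
In particular, $\beta_r(a)$ is within constant factors of $1/\Psi(r)$ when $r\ge3$ and $|a-1/4|\le2r^{-2}$.

(a) Let $r=\max\{\tau,3\}$ and $a=1/4+r^{-2}$. Run the funnel in (6) for $n_1=O(r^2\log r)$ steps, so that each pair fails to merge with probability at most $1/(2r^2)$. Choose a destination of largest mass, and let $S_0$ be the set of states not sent to it. Any probability vector satisfies $\max_cp(c)\ge\sum_cp(c)^2$, so $\mathbb E\pi(S_0)\le1/(2r^2)$.

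Continue with the Threshold Coupler until
$$\rho=\min\{k\ge r:U_{k-r+1}\cdots U_k>a\}.$$
Iterating the inequality $1_{S_{k+1}}\le P1_{S_k}/U_{k+1}$ gives, for every $x$ and $k\ge r$,
$$1_{S_k}(x)\le\frac{P^r(x,S_{k-r})}{U_{k-r+1}\cdots U_k}\le\frac{\pi(S_{k-r})+1/4}{U_{k-r+1}\cdots U_k}.$$
By Doob's inequality, the martingale $\pi(S_k)$ never exceeds $r^{-2}$, with probability at least $1/2$. On that event $S_\rho$ is empty, and the composite map is constant.

To bound $\mathbb E\rho$, fix $k\ge r$. The events $\{\rho>k-r\}$ and $\{U_{k-r+1}\cdots U_k>a\}$ are independent. If both occur, then $\rho=k-j$ and $U_{k-j+1}\cdots U_k>a$ for some $0\le j<r$. Therefore
$$\beta_r(a)\,\mathbb P(\rho>k-r)\le\sum_{j<r}\beta_j(a)\,\mathbb P(\rho=k-j).$$
Summing over $k$ gives $\beta_r(a)\mathbb E\rho\le1+\log(1/a)$, so $\mathbb E\rho=O(\Psi(r))$.

Compose independent repetitions of the whole attempt. The flow is constant once any attempt produces a constant map. Wald's identity gives
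$$\mathbb ET\le2(n_1+\mathbb E\rho)=O(\Psi(\tau)).$$

(b) Put $a=1/4-r^{-2}$, $\beta=\beta_r(a-r^{-2})$ and $n=\lfloor1/(4\beta)\rfloor$. The *letters* are the numbers $j/r^3$ with $1\le j\le r^3$. The states are a point $o$ and all words of length at most $n$, including the empty word. A word is *barred* if it has at least $r$ letters and its last $r$ letters have product greater than $a$. The transitions are as follows.

* An unbarred word $\omega v$, with last letter $v$, moves to $\omega$ with probability $v$, and otherwise to $o$.
* Barred words and the empty word move to $o$.
* The point $o$ jumps to a uniform state with probability $\epsilon=\min\{r^{-3},1/(4n)\}$, and otherwise stays put.

This chain is irreducible and aperiodic. From any state it avoids $o$ for $r$ steps with probability at most $a$. Hence $P^r(x,o)\ge1-a-r\epsilon\ge3/4$ for every $x$, and $\tau\le r$.

Given any funnel, we build a word which escapes it. Let $\omega_0$ be empty. For $k<n$, put $\omega_{k+1}=\omega_kV_{k+1}$, where $V_{k+1}$ is the least letter $v$ such that
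$$\omega_kv\text{ is barred}\quad\text{or}\quad F_{k+1}(\omega_kv)=\omega_k .$$
The letter $1$ always qualifies, and $\omega_k$ is $\mathcal F_k$-measurable. By (1),
$$\mathbb P(V_{k+1}\le v\mid\mathcal F_k)\ge v\quad\text{for every letter }v.$$
Thus, given $\mathcal F_k$, the letter $V_{k+1}$ is stochastically dominated by a uniform variable rounded up to the next letter. Rounding $r$ factors increases their product by at most $r^{-2}$. Successive conditioning therefore shows that each $\omega_k$ is barred with probability at most $\beta$.

With probability at least $1-n\beta-n\epsilon\ge1/2$, no $\omega_k$ is barred and $F_k(o)=o$ for all $k\le n$. In that case $\varphi_n(\omega_n)$ is the empty word, while $\varphi_n(o)=o$. So $\mathbb P(T>n)\ge1/2$, and $n\ge c_0\Psi(r)$ for large $r$. □

Every funnel satisfies $d(n)\le\mathbb P(T>n)$. Together with part (a), this gives a one-step counterpart of the theorem of Foss and Tweedie. A countable chain with a stationary distribution is uniformly ergodic if and only if some funnel for it coalesces almost surely.

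## References

[1] Bou-Rabee, N., Cox, S. and Schieven, R. (2026) *On couplings for kinetic Langevin diffusions.* arXiv:2605.31088.

[2] Breyer, L.A. and Roberts, G.O. (2000) *Some multi-step coupling constructions for Markov chains.* Report.

[3] Burton, R. and Kovchegov, Y. (2006) *Mixing times via super-fast coupling.* arXiv:math/0609568.

[4] Diaconis, P. and Fill, J.A. (1990) *Strong stationary times via a new form of duality.* Ann. Probab. 18.

[5] Foss, S.G. and Tweedie, R.L. (1998) *Perfect simulation and backward coupling.* Stochastic Models 14.

[6] Griffeath, D. (1975) *A maximal coupling for Markov chains.* Z. Wahrsch. Verw. Gebiete 31.

[7] Grimmett, G.R. and Holmes, M. (2019) *Non-coupling from the past.* arXiv:1907.05605.

[8] Hayes, T.P. and Vigoda, E. (2003) *A non-Markovian coupling for randomly sampling colorings.* Proc. 44th FOCS.

[9] Kumar, V.S.A. and Ramesh, H. (2001) *Coupling vs. conductance for the Jerrum–Sinclair chain.* Random Structures Algorithms 18.

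[10] Levin, D.A. and Peres, Y. (2017) *Markov Chains and Mixing Times*, 2nd edition. American Mathematical Society.

[11] Li, C.T. and El Gamal, A. (2018) *Strong functional representation lemma and applications to coding theorems.* IEEE Trans. Inform. Theory 64.

[12] Morris, B. and Peres, Y. (2005) *Evolving sets, mixing and heat kernel bounds.* Probab. Theory Related Fields 133.

[13] Propp, J.G. and Wilson, D.B. (1996) *Exact sampling with coupled Markov chains and applications to statistical mechanics.* Random Structures Algorithms 9.

[14] Propp, J.G. and Wilson, D.B. (1998) *How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph.* J. Algorithms 27.

[15] Smith, A. (2011) *Analysis of convergence rates of some Gibbs samplers on continuous state spaces.* arXiv:1108.5415.
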